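\documentclass[a4paper,oneside,11pt]{article}

\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered,algosection]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\stt}{subject~to}
\DeclareMathOperator{\dist}{dist}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\innprod}[2]{\langle #1, #2 \rangle}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\bfseries Sharp Barrier--Penalty Couplings for Regularized Interior Point Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized interior point methods treat bounds with a barrier, of weight $\mu$, and equality constraints with an augmented Lagrangian, of penalty parameter $\rho$.
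Their feasible limit points are known to be asymptotically KKT stationary, and KKT stationary if the multipliers remain bounded.
This paper obtains stronger conclusions from the relative speed of $\mu$ and $\rho$.
Consider the logarithmic barrier, a Lipschitz Jacobian and suitable inner tolerances.
If $\mu=O(\rho)$, the possible feasible limit points are exactly those that satisfy the sequential optimality condition of the barrier-free method, with no constraint qualification.
For analytic constraints $\mu^2=O(\rho)$ suffices.
Under a local error bound, $\mu^3=o(\rho)$ yields KKT stationarity, although the multipliers may diverge.
All three exponents are optimal: in particular, every parameter schedule that violates the cubic condition can fail on a problem with three variables and one quadratic constraint.
The sufficient conditions extend to general barriers and continuously differentiable data.
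\end{abstract}
\noindent{\small\textbf{AMS MSC.} 65K05, 90C26, 90C30, 90C51}

\section{Introduction}
Nonlinear programs from control and estimation often have redundant equations, or bounds that are active on the whole feasible set.
Interior point (IP) solvers \cite{waechter} can then face singular linear systems and diverging multipliers.
A remedy is to relax the equations with an augmented Lagrangian (AL) term and to reduce barrier and relaxation in a single loop.
One must then decide how fast each parameter should vanish relative to the other.
As we will see, this choice affects which points the method can converge to.

We study the problem
\begin{equation}\label{eq:P}\tag{P}
	\minimize_x\quad f(x) \qquad \stt\quad c(x)=0,\quad x\geq 0,
\end{equation}
with continuously differentiable $f\colon\R^n\to\R$ and $c\colon\R^n\to\R^m$, and the regularized IP method of De~Marchi \cite{demarchi}.
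The method has a barrier parameter $\mu_k$, a penalty parameter $\rho_k$ and an inner tolerance $\epsilon_k$.
Its convergence theorem \cite[Thm 4.5]{demarchi} states that a feasible limit point is (i) asymptotically KKT (AKKT) stationary, and (ii) KKT stationary if the multipliers are bounded along the corresponding subsequence.
Assertion (i) gives KKT stationarity under the cone-continuity property \cite{ccp}.
The hypothesis of (ii) concerns the run and can fail for a linear program in one variable.

More is known for safeguarded AL methods without a barrier \cite{birgin}.
Andreani, Haeser, Mito, Ramos and Secchin \cite{best} characterized their feasible limit points by a sequential optimality condition.
Andreani, Haeser, Prado and Secchin \cite{ahps} proved that, for locally Lipschitz Jacobians, the local error bound is the weakest constraint qualification that guarantees bounded multipliers; limit points are then KKT stationary.
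Kanzow and Kr\"uger \cite{kanzow} extended the boundedness result to objectives with a locally Lipschitz nonsmooth term, and growing safeguards are analyzed in \cite{elastic}.
These results do not cover barriers.

Methods that mix penalties and barriers include \cite{armand,gill,themelis}.
The method of Gill, Kungurtsev and Robinson \cite{gill} comes with a guarantee of complementary AKKT (CAKKT) stationarity \cite{cakkt}.
Under an error bound alone, neither AKKT nor CAKKT implies KKT; see Section~\ref{sec:sharp}.
The work closest in spirit to ours is that of Haeser, Hinder and Ye \cite{hhy}, who extend a result of \cite{mty} for linear programs.
They show that infeasible IP methods have bounded multipliers when infeasibility and complementarity decrease at the same rate.
They assume that the limit is a KKT point, together with convexity or a sufficient optimality condition.
Here stationarity of the limit is the property to be proved.

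With this work we strengthen both parts of \cite[Thm 4.5]{demarchi} under explicit couplings of the parameters, and we show that such couplings cannot be avoided.
AKKT is replaced by the strictly stronger notion of \emph{BCL stationarity}, which belongs to the barrier-free, bound-constrained Lagrangian (BCL) method.
Boundedness of the multipliers is replaced by the error bound.
For the logarithmic barrier, a locally Lipschitz Jacobian and $\rho_k\to0$, Theorem~\ref{thm:main} gives the following at a feasible limit point.
\begin{center}
	\renewcommand{\arraystretch}{1.2}
	\begin{tabular}{llll}
		\hline
		Constraints & Barrier & Tolerance & Conclusion\\ \hline
		arbitrary & $\mu_k=O(\rho_k)$ & $\epsilon_k=O(\rho_k)$ & BCL stationary\\
		analytic & $\mu_k^2=O(\rho_k)$ & $\epsilon_k^4=O(\rho_k^3)$ & BCL stationary\\
		error bound & $\mu_k^3=o(\rho_k)$ & $\epsilon_k^3=o(\rho_k^2)$ & KKT stationary\\
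		error bound & $\mu_k=O(\rho_k)$ & $\epsilon_k=O(\rho_k)$ & bounded multipliers\\ \hline
	\end{tabular}
\end{center}
In the first two rows the exponent of $\mu_k$ is optimal.
In the last two rows the conditions are necessary and sufficient for a prescribed schedule to give the conclusion on all problems.
The third row allows diverging multipliers, so it cannot be reached by the boundedness arguments of \cite{ahps,kanzow,hhy}.

\paragraph*{Outline}
Section~\ref{sec:stat} collects the stationarity and regularity notions.
Section~\ref{sec:alg} recalls the algorithm and describes our approach, which is carried out in Section~\ref{sec:conv}.
Section~\ref{sec:sharp} proves the sharpness claims, and Section~\ref{sec:concl} closes with some open points.

\paragraph*{Notation}
Norms are Euclidean, vector inequalities and minima are componentwise, and $\nabla c(x)\in\R^{m\times n}$ is the Jacobian.
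The feasible set of \eqref{eq:P} is $X$.
For $x\geq0$ we write
\begin{gather*}
	N(x):=\{s\leq0 \mid \innprod{x}{s}=0\},\qquad
	\Phi(x):=\tfrac12\norm{c(x)}^2,\\
	S(x):=\dist(-\nabla\Phi(x),N(x))
\end{gather*}
for the normal cone to the orthant, the infeasibility and its slope.
Constants in $O(\cdot)$ do not depend on the iteration index, and $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

\section{Stationarity and Regularity}\label{sec:stat}
A point $x^\ast\in X$ is \emph{KKT stationary} if $\nabla f(x^\ast)+\nabla c(x^\ast)^\top y+z=0$ for some $y\in\R^m$ and $z\in N(x^\ast)$.
It is \emph{AKKT stationary} if there are sequences $x^k\to x^\ast$, $y^k$ and $z^k$ with $\nabla f(x^k)+\nabla c(x^k)^\top y^k+z^k\to0$ and $\min\{x^k,-z^k\}\to0$.
In the latter notion $y^k$ is unrelated to the constraint violation.
The next definition ties the two together and asks for exact complementarity.
It adapts the condition of \cite{best} to subproblems that keep the bounds as constraints \cite{conn}.

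\begin{defn}[BCL stationarity]\label{defn:bcl}
	A point $x^\ast\in X$ is \emph{BCL stationary} if there exist points $w^k\geq0$ with $w^k\to x^\ast$, vectors $s^k\in N(w^k)$, numbers $r_k>0$ and a bounded sequence $\{\hat v^k\}\subset\R^m$ such that
	\begin{equation}\label{eq:bcl}
		\nabla f(w^k)+\nabla c(w^k)^\top\Bigl(\hat v^k+\frac{c(w^k)}{r_k}\Bigr)+s^k\to0 .
	\end{equation}
\end{defn}
KKT implies BCL stationarity, by taking constant sequences, and BCL implies AKKT stationarity.
Every local minimizer $x^\ast$ is BCL stationary.
This follows from the usual penalty argument \cite[Ch.~3]{birgin}, with $w^k$ a minimizer of $f+k\Phi+\norm{\cdot-x^\ast}^2$ over the nonnegative points of a small closed ball around $x^\ast$.
We also note the following fact, obtained by passing to the limit in \eqref{eq:bcl}:
\begin{equation}\label{eq:bclkkt}
	\liminf_{k\to\infty}\ \norm{c(w^k)}/r_k<\infty
	\quad\Longrightarrow\quad x^\ast\text{ is KKT stationary.}
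\end{equation}

\begin{defn}[Regularity]\label{defn:reg}
	At $x^\ast\in X$, the constraints satisfy
	\begin{enumerate}[label=(\roman*)]
		\item the \emph{generalized \L ojasiewicz inequality} if, for every $\delta>0$, one has $\Phi(x)\leq\delta S(x)$ for all $x\geq0$ sufficiently close to $x^\ast$;
		\item the \emph{\L ojasiewicz inequality with exponent $\vartheta\in[1/2,1)$} if there is $M>0$ with $\Phi(x)^\vartheta\leq MS(x)$ for all $x\geq0$ near $x^\ast$;
		\item the \emph{error bound} if there is $M>0$ with $\dist(x,X)\leq M\norm{c(x)}$ for all $x\geq0$ near $x^\ast$.
	\end{enumerate}
\end{defn}
Property (i) is modeled on \cite{cakkt} and follows from (ii).
If $c$ is analytic or semialgebraic, then (ii) holds with some exponent at every feasible point.
This is the \L ojasiewicz inequality for subanalytic functions that are continuous on a closed domain \cite[Thm 3.1]{bolte}, applied to $\Phi$ on the orthant.
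The next lemma is essentially due to \cite{ahps}.
We give a proof because our setting keeps the bounds and has no Lipschitz assumption.

\begin{lem}\label{lem:eb}
	Let the error bound hold at $x^\ast\in X$.
	Then the \L ojasiewicz inequality holds at $x^\ast$ with exponent $1/2$.
	If moreover $x^\ast$ is BCL stationary, then it is KKT stationary.
\end{lem}
\begin{proof}
	Let $x\geq0$ and let $\bar x$ be a point of $X$ nearest to $x$.
	By continuous differentiability, $c(x)-\nabla c(x)(x-\bar x)=o(\norm{x-\bar x})$ as $x\to x^\ast$.
	By the error bound, this vector has norm at most $\norm{c(x)}/2$ near $x^\ast$.
	Every $s\in N(x)$ satisfies $\innprod{s}{x-\bar x}\geq0$, hence
	\[
		\tfrac12\norm{c(x)}^2\leq\innprod{\nabla\Phi(x)+s}{x-\bar x}\leq M\norm{c(x)}\,\norm{\nabla\Phi(x)+s}.
	\]
	Thus $\norm{c(x)}\leq2MS(x)$, which is the first claim.
	Condition \eqref{eq:bcl} gives $\nabla\Phi(w^k)+r_ks^k=O(r_k)$.
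	Therefore $\norm{c(w^k)}\leq 2MS(w^k)=O(r_k)$ for large $k$, and \eqref{eq:bclkkt} applies.
\end{proof}

\section{Algorithm and Approach}\label{sec:alg}
Let $b(x):=\sum_{i=1}^n b_i(x_i)$, where each $b_i$ is continuously differentiable on its domain $(0,\infty)$, with $b_i'\leq0$ and $b_i(t)\to\infty$ as $t\to0^+$.
The \emph{barrier of order $p\geq0$} is the one with $b_i'(t)=-t^{-1-p}$ for all $i$.
Order $0$ is the logarithmic barrier and order $1$ is the inverse barrier.
Iteration $k$ of the method in \cite{demarchi} deals with the subproblem
\begin{equation}\label{eq:sub}
	\minimize_x\quad f(x)+\Psi_k(x)+\mu_kb(x),\qquad
	\Psi_k(x):=\frac{\norm{c(x)+\rho_k\hat y^k}^2}{2\rho_k},
\end{equation}
in a lifted form with an auxiliary variable $\lambda$.
Approximate KKT stationarity for the lifted problem provides $x^k>0$ and $\lambda^k,y^k\in\R^m$ such that, with $z^k:=\mu_k\nabla b(x^k)\leq0$,
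\begin{subequations}\label{eq:inner}
	\begin{gather}
		\norm{\nabla f(x^k)+\nabla c(x^k)^\top y^k+z^k}\leq\epsilon_k,\label{eq:inner:x}\\
		\rho_k\norm{\lambda^k-y^k}\leq\epsilon_k,\qquad
		\norm{c(x^k)+\rho_k(\hat y^k-\lambda^k)}\leq\epsilon_k.
	\end{gather}
\end{subequations}
In particular,
\begin{equation}\label{eq:eta}
	\eta^k:=c(x^k)+\rho_k(\hat y^k-y^k)\quad\text{satisfies}\quad\norm{\eta^k}\leq2\epsilon_k.
\end{equation}
Algorithm~\ref{alg} restates \cite[Alg.~3.1]{demarchi} with termination tolerance zero, the setting of \cite[Thm 4.5]{demarchi}.
We omit the stopping test, which can then be met only at an exact KKT point.

\begin{algorithm}
	\DontPrintSemicolon
	\caption{The regularized IP method of \cite{demarchi}}\label{alg}
	\KwData{$\epsilon_0,\rho_0,\mu_0>0$; $\kappa_\epsilon,\kappa_\rho,\kappa_\mu\in(0,1)$; $\theta_\rho,\theta_\mu\in[0,1)$; a nonempty bounded set $Y\subset\R^m$}
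	\For{$k=0,1,2,\ldots$}{
		Pick $\hat y^k\in Y$ and compute $x^k>0$, $\lambda^k$, $y^k$ satisfying \eqref{eq:inner}\;
		$C^k\gets\norm{c(x^k)}$ and $V^k\gets\norm{\min\{x^k,-z^k\}}$\;
		If $k=0$ or $C^k\leq\theta_\rho C^{k-1}$, keep $\rho_{k+1}\gets\rho_k$; otherwise pick $\rho_{k+1}\in(0,\kappa_\rho\rho_k]$\;
		If $k=0$ or $V^k\leq\theta_\mu V^{k-1}$, keep $\mu_{k+1}\gets\mu_k$; otherwise pick $\mu_{k+1}\in(0,\kappa_\mu\mu_k]$\;
		$\epsilon_{k+1}\gets\kappa_\epsilon\epsilon_k$\;
	}
\end{algorithm}

Our approach is to move $x^k$ to a nearby point that is almost stationary for the barrier-free subproblem, the minimization of $f+\Psi_k$ over $x\geq0$.
The barrier and the residual $\eta^k$ enter through a single number, the \emph{gap}
\begin{equation}\label{eq:gap}
	\tau_k:=-\innprod{x^k}{z^k}+\frac{\norm{\eta^k}^2}{2\rho_k}\geq0 .
\end{equation}
For a Lipschitz Jacobian, a move of length at most $t$ will cost a residual of order $\tau_k/t+t\norm{y^k}$.
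The large curvature $1/\rho_k$ of the penalty does not appear, because it comes from a convex outer function.
It therefore suffices to have $\tau_k\norm{y^k}\to0$, which for small gaps is much weaker than boundedness of $y^k$.
Under the error bound, $\norm{y^k}$ grows at most like $\sqrt{\tau_k/\rho_k}$, and this leads to the cubic condition $\tau_k^3=o(\rho_k)$.

\section{Convergence Analysis}\label{sec:conv}
The following assumptions are in force throughout this section.
\begin{enumerate}[label=(\textsc{a}\arabic*)]
	\item The functions $f$ and $c$ are of class $C^1$.
	\item Algorithm~\ref{alg} generates an infinite sequence, and $x^k\to x^\ast\in X$ along an infinite index set $K$.
\end{enumerate}
Limits and Landau symbols are taken along $K$.
Fix a closed ball $U$ centered at $x^\ast$.
Since $\nabla c$ is uniformly continuous on $U$, there are $L>0$ and a continuous, concave, increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ such that
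\begin{equation}\label{eq:modulus}
	\norm{\nabla c(x)-\nabla c(w)}\leq L\,\omega(\norm{x-w})\qquad\text{for all }x,w\in U.
\end{equation}
For a locally Lipschitz Jacobian we take $\omega(t)=t$.
By concavity, $\omega(at)\leq a\omega(t)$ for $a\geq1$, and $t=O(\omega(t))$ as $t\to0^+$.
The following notion lets us treat all barriers at once.

\begin{defn}[Scale]\label{defn:scale}
	A sequence of numbers $\nu_k>0$ with $\nu_k\to0$ is a \emph{scale} if
	\[
		\tau_k=O\bigl(\nu_k(1+A_k)\bigr),\qquad\text{where}\quad A_k:=\omega(\nu_k)\norm{y^k}.
	\]
\end{defn}
For any barrier, a positive null sequence with $\tau_k=O(\nu_k)$ is a scale.
For the usual barriers a scale can be read off the parameters.

\begin{lem}\label{lem:scale}
	For the barrier of order $p\geq0$, the sequence
	\begin{equation}\label{eq:nu}
		\nu_k:=\mu_k^{1/(2p+1)}+\epsilon_k^2/\rho_k
	\end{equation}
	is a scale whenever it tends to zero.
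\end{lem}
\begin{proof}
	By \eqref{eq:eta}, the second term in \eqref{eq:gap} is at most $2\nu_k$.
	If $x_i^k\geq\nu_k^2$, then $-x_i^kz_i^k=\mu_k(x_i^k)^{-p}\leq\mu_k\nu_k^{-2p}\leq\nu_k$.
	Otherwise \eqref{eq:inner:x} gives $-x_i^kz_i^k\leq\nu_k^2\norm{z^k}=O(\nu_k^2(1+\norm{y^k}))$.
	Since $\nu_k\norm{y^k}=O(A_k)$, the claim follows.
\end{proof}

We first remove the barrier.
The perturbation device in the proof is the standard one behind the variational principles of \cite{ekeland,borwein}.
Set $g^k:=-\nabla c(x^k)^\top y^k-z^k$, so that $g^k\to\nabla f(x^\ast)$ by \eqref{eq:inner:x}.

\begin{lem}\label{lem:remove}
	Suppose that $U$ contains the closed ball of radius $t>0$ around $x^k$, and let
	\[
		D:=t+\tau_k/t+L\,\omega(t)\norm{y^k}.
	\]
	Then there exist $w\geq0$ and $s\in N(w)$ with $\norm{w-x^k}<t$ and
	\begin{subequations}
		\begin{align}
			\norm{g^k+\nabla\Psi_k(w)+s}&\leq4D,\label{eq:remove:a}\\
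			\Psi_k(x^k)&\leq\Psi_k(w)+t\,(D+\norm{g^k}).\label{eq:remove:b}
		\end{align}
	\end{subequations}
\end{lem}
\begin{proof}
	For every $w$ we have the identity
	\[
		\Psi_k(w)=\innprod{y^k}{c(w)+\rho_k\hat y^k}-\frac{\rho_k}{2}\norm{y^k}^2+\frac{\norm{c(w)+\rho_k(\hat y^k-y^k)}^2}{2\rho_k}.
	\]
	The last term is nonnegative and equals $\norm{\eta^k}^2/(2\rho_k)$ at $w=x^k$.
	Let $W:=\{w\geq0\mid\norm{w-x^k}\leq t\}$.
	For $w\in W$, the identity and \eqref{eq:modulus} give
	\begin{align*}
		\Psi_k(w)-\Psi_k(x^k)
		&\geq\innprod{y^k}{c(w)-c(x^k)}-\frac{\norm{\eta^k}^2}{2\rho_k}\\
		&\geq-\innprod{g^k+z^k}{w-x^k}-Lt\,\omega(t)\norm{y^k}-\frac{\norm{\eta^k}^2}{2\rho_k}.
	\end{align*}
	Since $\innprod{z^k}{w}\leq0$, it follows that
	\begin{equation}\label{eq:lower}
		F(w):=\Psi_k(w)-\Psi_k(x^k)+\innprod{g^k}{w-x^k}\geq-tD\qquad\text{on }W.
	\end{equation}
	Let $w$ minimize $F+(2D/t)\norm{\cdot-x^k}^2$ over the compact set $W$.
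	This function vanishes at $x^k$ and is at least $tD>0$ at the points of $W$ at distance $t$ from $x^k$.
	Hence $\norm{w-x^k}<t$, and the first-order condition reads
	\[
		g^k+\nabla\Psi_k(w)+(4D/t)(w-x^k)+s=0\qquad\text{for some }s\in N(w).
	\]
	This proves \eqref{eq:remove:a}, while \eqref{eq:remove:b} follows from \eqref{eq:lower}.
\end{proof}

We apply this lemma twice.
A radius slightly larger than the scale gives a criterion for stationarity.
The related condition $\mu_k\norm{y^k}\to0$ appears in \cite[Rem.~1]{hhy}, for a different class of IP sequences.

\begin{prop}\label{prop:criterion}
	If $\{\nu_k\}$ is a scale and $A_k\to0$, then $x^\ast$ is BCL stationary.
\end{prop}
\begin{proof}
	Let $a_k:=(A_k+\nu_k)^{-1/2}\to\infty$ and $t_k:=a_k\nu_k\leq\sqrt{\nu_k}\to0$.
	For large $k\in K$, Lemma~\ref{lem:remove} applies with $t=t_k$, and $\omega(t_k)\leq a_k\omega(\nu_k)$.
	The corresponding constant is
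	\[
		D_k=O\bigl(t_k+(1+A_k)/a_k+a_kA_k\bigr),
	\]
	which tends to zero because $a_kA_k\leq\sqrt{A_k}$.
	We obtain $w^k\geq0$ and $s^k\in N(w^k)$ with $w^k\to x^\ast$ and $g^k+\nabla\Psi_k(w^k)+s^k\to0$.
	As $g^k-\nabla f(w^k)\to0$, this is \eqref{eq:bcl} with $r_k=\rho_k$ and $\hat v^k=\hat y^k$.
\end{proof}

A radius equal to the scale bounds the multipliers by the infeasibility at a point of small slope.

\begin{prop}\label{prop:mult}
	If $\{\nu_k\}$ is a scale, there are points $w^k\geq0$ with $w^k\to x^\ast$ such that
	\begin{subequations}
		\begin{align}
			S(w^k)&=O\bigl(\rho_k(1+A_k)\bigr),\label{eq:mult:a}\\
			\norm{y^k}^2&=O\Bigl(1+\frac{\Phi(w^k)}{\rho_k^2}+\frac{\nu_k}{\rho_k}(1+A_k)\Bigr).\label{eq:mult:b}
		\end{align}
	\end{subequations}
\end{prop}
\begin{proof}
	For large $k\in K$, take $w^k$ and $s^k$ from Lemma~\ref{lem:remove} with $t=\nu_k$, so that $D_k=O(1+A_k)$.
	We have $\rho_k\nabla\Psi_k(w^k)=\nabla\Phi(w^k)+\rho_k\nabla c(w^k)^\top\hat y^k$ and $\rho_ks^k\in N(w^k)$.
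	Since $g^k$ and $\hat y^k$ are bounded, multiplying \eqref{eq:remove:a} by $\rho_k$ yields \eqref{eq:mult:a}.
	Next, $\rho_ky^k=c(x^k)+\rho_k\hat y^k-\eta^k$ and \eqref{eq:remove:b} give
	\[
		\rho_k\norm{y^k}^2\leq4\Psi_k(x^k)+4\tau_k\leq4\Psi_k(w^k)+O\bigl(\nu_k(1+A_k)\bigr).
	\]
	Inserting $\Psi_k(w^k)\leq2\Phi(w^k)/\rho_k+\rho_k\norm{\hat y^k}^2$ and dividing by $\rho_k$ proves \eqref{eq:mult:b}.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
	Let $x^\ast$ be a feasible limit point of Algorithm~\ref{alg}, attained along $K$, and let $\{\nu_k\}$ be a scale.
	\begin{enumerate}[label=(\roman*)]
		\item The point $x^\ast$ is BCL stationary in each of the following cases:
		\begin{enumerate}[label=(\alph*)]
			\item $\omega(\nu_k)=O(\rho_k)$;
			\item the generalized \L ojasiewicz inequality holds at $x^\ast$, and $\omega(\nu_k)^2=O(\rho_k)$;
			\item the \L ojasiewicz inequality with exponent $\vartheta$ holds at $x^\ast$, and
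			\[
				\omega(\nu_k)^2=o\bigl(\rho_k^{2-1/\vartheta}\bigr),\qquad\nu_k\,\omega(\nu_k)^2=o(\rho_k).
			\]
		\end{enumerate}
		\item If the error bound holds at $x^\ast$ and $\nu_k\,\omega(\nu_k)^2=o(\rho_k)$, then $x^\ast$ is KKT stationary and
		\begin{equation}\label{eq:growth}
			\norm{y^k}+\norm{z^k}=O\bigl(1+\sqrt{\nu_k/\rho_k}\bigr).
		\end{equation}
		In particular, the error bound and $\nu_k=O(\rho_k)$ imply KKT stationarity and boundedness of $\{y^k,z^k\}_K$, whatever the modulus $\omega$.
	\end{enumerate}
\end{thm}
\begin{proof}
	(i) By Proposition~\ref{prop:criterion} it suffices to show $A_k\to0$.
	Write $\omega_k:=\omega(\nu_k)\to0$.
	In case (a), \eqref{eq:eta} and feasibility of $x^\ast$ give
	\[
		A_k\leq\omega_k\norm{\hat y^k}+\frac{\omega_k}{\rho_k}\bigl(\norm{c(x^k)}+2\epsilon_k\bigr)\to0.
	\]
	In cases (b) and (c) we have $\nu_k\omega_k^2=o(\rho_k)$.
	Multiplying \eqref{eq:mult:b} by $\omega_k^2$ therefore gives
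	\[
		A_k^2=O\bigl(\omega_k^2\,\Phi(w^k)/\rho_k^2\bigr)+o(1+A_k).
	\]
	In case (b), \eqref{eq:mult:a} yields $\Phi(w^k)=o(\rho_k(1+A_k))$.
	In case (c), it yields $\Phi(w^k)=O(\rho_k^{1/\vartheta}(1+A_k)^2)$, because $1/\vartheta\leq2$.
	In both cases the assumed coupling leads to $A_k^2=o((1+A_k)^2)$.
	Thus $A_k/(1+A_k)\to0$, that is, $A_k\to0$.

	(ii) By Lemma~\ref{lem:eb}, the \L ojasiewicz inequality holds with $\vartheta=1/2$, and then the first coupling in (c) only asks that $\omega_k\to0$.
	Hence $A_k\to0$ and $x^\ast$ is BCL stationary, so it is KKT stationary by Lemma~\ref{lem:eb}.
	Moreover $\Phi(w^k)=O(\rho_k^2)$, and \eqref{eq:mult:b} becomes $\norm{y^k}^2=O(1+\nu_k/\rho_k)$.
	The bound on $z^k$ follows from \eqref{eq:inner:x}.
\end{proof}

For a locally Lipschitz Jacobian, the couplings in (a), (b) and (ii) read $\nu_k=O(\rho_k)$, $\nu_k^2=O(\rho_k)$ and $\nu_k^3=o(\rho_k)$.
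With \eqref{eq:nu} and $p=0$ these give the table in the introduction.
Case (c) interpolates between the last two: it reads $\nu_k^{\gamma(\vartheta)}=o(\rho_k)$, where
\begin{equation}\label{eq:gamma}
	\gamma(\vartheta):=
	\begin{cases}
		3&\text{if }1/2\leq\vartheta\leq3/4,\\
		2\vartheta/(2\vartheta-1)&\text{if }3/4\leq\vartheta<1.
	\end{cases}
\end{equation}
The couplings can be enforced through the input of Algorithm~\ref{alg}, with the penalty update still adaptive.

\begin{cor}\label{cor:param}
	Run Algorithm~\ref{alg} with the logarithmic barrier and $\theta_\mu=0$, and take $\rho_{k+1}=\kappa_\rho\rho_k$ whenever the penalty parameter is reduced.
	Let $x^\ast$ be a feasible limit point, attained along $K$, and let $\nabla c$ be locally Lipschitz.
	\begin{enumerate}[label=(\roman*)]
		\item If $\kappa_\mu^3<\kappa_\rho$, $\kappa_\epsilon^3<\kappa_\rho^2$ and the error bound holds at $x^\ast$, then $x^\ast$ is KKT stationary.
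		\item If $\max\{\kappa_\mu,\kappa_\epsilon\}\leq\kappa_\rho$, then $x^\ast$ is BCL stationary.
		If also the error bound holds at $x^\ast$, then $x^\ast$ is KKT stationary and $\{y^k,z^k\}_K$ is bounded, even without the Lipschitz assumption.
	\end{enumerate}
\end{cor}
\begin{proof}
	Since $V^k>0$, the barrier parameter is reduced at every $k\geq1$, so $\mu_k=O(\kappa_\mu^k)$.
	Also $\kappa_\rho^k\rho_0\leq\rho_k\leq\rho_0$.
	For $\nu_k=\mu_k+\epsilon_k^2/\rho_k$ and $j\in\{1,3\}$ we get
	\[
		\nu_k^j/\rho_k=O\bigl((\kappa_\mu^j/\kappa_\rho)^k+(\kappa_\epsilon^{2j}/\kappa_\rho^{j+1})^k\bigr).
	\]
	In both cases $\nu_k^3=o(\rho_k)$, hence $\nu_k\to0$, and in case (ii) also $\nu_k=O(\rho_k)$.
	Apply Lemma~\ref{lem:scale} and Theorem~\ref{thm:main}.
\end{proof}

\section{Sharpness Results}\label{sec:sharp}
In this section we construct runs of Algorithm~\ref{alg} with a barrier of order $p$ and $\theta_\rho=\theta_\mu=0$.
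We always take $\lambda^k=y^k$ and, except in Proposition~\ref{prop:converse}, $Y=\{0\}$.
A \emph{schedule} consists of positive sequences with $\epsilon_k=\kappa_\epsilon^k\epsilon_0$, $\rho_1=\rho_0$, $\mu_1=\mu_0$, and
\[
	\rho_{k+1}\leq\kappa_\rho\rho_k,\qquad\mu_{k+1}\leq\kappa_\mu\mu_k\qquad(k\geq1).
\]
Given a schedule, any sequence that satisfies \eqref{eq:inner} and $c(x^k)\neq0$ for all $k$ is a run, because both progress tests fail at every $k\geq1$.
When we specify a run only for $k\geq1$, iteration $0$ repeats the iterate of iteration $1$.
The objectives below contain the term $q(x):=\sum_i\max\{0,x_i-2\}^3$.
It vanishes near the points of interest and ensures that every subproblem \eqref{eq:sub} has a global minimizer.

We begin with the cubic coupling, which is necessary for every schedule and every order of the barrier.

\begin{prop}\label{prop:cubic}
	Fix $p\geq0$ and a schedule for which the sequence \eqref{eq:nu} violates $\nu_k^3=o(\rho_k)$.
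	Then there is $\sigma\in(0,1]$ such that, for
	\begin{equation}\label{eq:cusp}
		f(x)=\sigma x_3+q(x),\qquad c(x)=x_1+x_2-(x_3-1)^2,
	\end{equation}
	some run with this schedule has the limit point $x^\ast=(0,0,1)$.
	This point is feasible and satisfies the error bound, but it is neither KKT nor BCL stationary.
\end{prop}
\begin{proof}
	Any $x\geq0$ can be made feasible by changing $(x_1,x_2)$ by $|c(x)|$ in the $\ell_1$ norm, so the error bound holds.
	The third KKT equation at $x^\ast$ reads $\sigma=0$.
	Thus $x^\ast$ is not KKT stationary, nor BCL stationary by Lemma~\ref{lem:eb}.

	By hypothesis, $\mu_k^{1/(2p+1)}\rho_k^{-1/3}$ or $\epsilon_k\rho_k^{-2/3}$ does not tend to zero.
	Hence there are $\sigma\in(0,1]$ and an infinite set $K$ such that, with $\bar u_k:=(\sigma\rho_k)^{1/3}$,
	\begin{equation}\label{eq:cases}
		\mu_k\geq\bar u_k^{2p+1}\quad\text{or}\quad\epsilon_k\geq2\bar u_k^2\qquad\text{for all }k\in K.
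	\end{equation}
	We may assume $\mu_k\leq\sigma/2$ and $\bar u_k<1$ on $K$.
	For $k\in K$ and $u\in(0,\bar u_k]$ define
	\[
		y(u):=\frac{\sigma-\mu_k(1+u)^{-1-p}}{2u}\in\Bigl[\frac{\sigma}{4u},\frac{\sigma}{2u}\Bigr],\qquad
		\xi(u):=\Bigl(\frac{\mu_k}{y(u)}\Bigr)^{1/(1+p)},
	\]
	and $x(u):=(\xi(u),\xi(u),1+u)\in(0,2)^3$.
	The pair $(x(u),y(u))$ makes the left-hand side of \eqref{eq:inner:x} vanish.
	The remaining residual
	\[
		\eta(u)=2\xi(u)-u^2-\rho_ky(u)
	\]
	is continuous, tends to $-\infty$ as $u\to0^+$, and satisfies $\eta(\bar u_k)\geq2\xi(\bar u_k)-\frac32\bar u_k^2$.
	In the first case of \eqref{eq:cases} we have $\xi(\bar u_k)\geq\bar u_k^2$, so $\eta(\bar u_k)>0$.
	In the second case $\eta(\bar u_k)>-\epsilon_k$.
	Either way some $u_k\in(0,\bar u_k]$ has $|\eta(u_k)|<\epsilon_k$.
	We set $(x^k,y^k):=(x(u_k),y(u_k))$, and then $x^k\to x^\ast$ along $K$.

	For $k\notin K$, let $x^k$ be a global minimizer of \eqref{eq:sub} and $y^k:=c(x^k)/\rho_k$.
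	All inequalities in \eqref{eq:inner} now hold strictly.
	Where necessary, a small change of $x_1^k$, of size at most $1/(k+1)$, ensures $c(x^k)\neq0$ and gives a run.
\end{proof}

For the inverse barrier, the condition on the barrier parameter is thus $\mu_k=o(\rho_k)$, and even the choice $\mu_k=\rho_k$ can fail.

The failure persists when the subproblems are solved exactly to local optimality.
In \eqref{eq:cusp} take $p=0$, $\sigma=1$ and, for small $u>0$,
\[
	x=\bigl(\tfrac23u^2,\tfrac23u^2,1+u\bigr),\qquad y=\frac{1}{2u+x_1/x_3},\qquad\mu=x_1y,\qquad\rho=\frac{u^2}{3y}.
\]
Then $x$ is stationary for \eqref{eq:sub}, $y=c(x)/\rho$, and $\mu^3/\rho\to1/18$ as $u\to0$.
The Hessian of \eqref{eq:sub} at $x$ is the quadratic form
\[
	d\mapsto\frac{y}{x_1}(d_1^2+d_2^2)+\frac{(d_1+d_2-2ud_3)^2}{\rho}+\Bigl(\frac{\mu}{x_3^2}-2y\Bigr)d_3^2.
\]
The minimum of the first two terms over $(d_1,d_2)$ is $\frac{12}{5}yd_3^2$, so the form is positive definite.
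Along these points $yc(x)\to0$ and $x_iz_i=-\mu\to0$.
Hence $x^\ast$ is even CAKKT stationary in the sense of \cite{cakkt}.

Next, the multiplier estimate \eqref{eq:growth} is attained on a linear program.
For the logarithmic barrier, a schedule therefore guarantees bounded multipliers under the error bound if and only if $\mu_k+\epsilon_k=O(\rho_k)$.

\begin{prop}\label{prop:lp}
	Let $p=0$, $n=m=1$, $f=0$ and $c(x)=x$.
	Every schedule has a run with $x^k\to0$ and $y^k\geq\sqrt{\nu_k/(2\rho_k)}$, where $\nu_k$ is given by \eqref{eq:nu}.
\end{prop}
\begin{proof}
	Let $y^k$ be the positive root of $\rho_ky^2-\epsilon_ky-\mu_k=0$ and $x^k:=\mu_k/y^k$.
	Then $y^k+z^k=0$ and $\eta^k=-\epsilon_k$, so \eqref{eq:inner} holds.
	Both claims follow from $y^k\geq\max\{\epsilon_k/\rho_k,\sqrt{\mu_k/\rho_k}\}$.
\end{proof}

We turn to Theorem~\ref{thm:main}(i).
In the remaining runs $p=0$ and $\eta^k=0$, so that $\tau_k=n\mu_k$ and $\nu_k=\mu_k$ is a scale.

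\begin{prop}\label{prop:linear}
	Let $p=0$ and, for $h\in C^2(\R)$ with $h(0)=0$, consider
	\[
		f(x)=-x_1+x_2+x_3-x_4+q(x),\qquad c(x)=x_1(x_2+x_3)+h(x_4).
	\]
	The origin is feasible and not BCL stationary.
	It is nevertheless the limit of a run of exactly stationary points of \eqref{eq:sub} in each of the following situations.
	\begin{enumerate}[label=(\roman*)]
		\item Let $\vartheta\in[3/4,1)$ and $h(t)=|t|^\alpha$ with $\alpha:=1/(2-2\vartheta)\geq2$.
		The \L ojasiewicz inequality holds at the origin with exponent $\vartheta$, and the run has $\rho_k\asymp\mu_k^{\gamma(\vartheta)}$.
		\item Let $h(t)=e^{-1/t}(2+\sin t^{-2})$ for $t>0$ and $h(t)=0$ otherwise, so that $c\in C^\infty$.
		For any positive function $\zeta$ with $\zeta(\mu)=o(\mu)$ as $\mu\to0^+$, the run can be chosen with $\rho_k\geq\zeta(\mu_k)$.
	\end{enumerate}
\end{prop}
\begin{proof}
	Suppose that \eqref{eq:bcl} holds at the origin, and let $v_k:=\hat v^k+c(w^k)/r_k$.
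	The first component and $s_1^k\leq0$ give $v_k(w_2^k+w_3^k)\geq1/2$ for large $k$.
	So $v_k>0$, and $w_j^k>0$ for some $j\in\{2,3\}$.
	Then $s_j^k=0$, and component $j$ equals $1+v_kw_1^k\geq1$, a contradiction.

	Now let $\mu,t\in(0,1]$ satisfy
	\begin{equation}\label{eq:fourth}
		6h'(t)=\mu+\mu^2/t,
	\end{equation}
	and set
	\[
		x:=\Bigl(\frac\mu3,\frac\mu3,\frac\mu3,t\Bigr),\qquad y:=\frac6\mu,\qquad
		\rho:=\frac{c(x)}{y}=\frac{\mu^3}{27}+\frac{\mu h(t)}{6}.
	\]
	In both situations $h(t)>0$, so $c(x)>0$ and $\rho>0$.
	The first component of $\nabla f(x)+\nabla c(x)^\top y+\mu\nabla b(x)$ is $-1+4-3=0$, the next two are $1+2-3=0$, and the fourth vanishes by \eqref{eq:fourth}.
	Thus $x$ is stationary for \eqref{eq:sub} with parameters $\mu$ and $\rho$.

	(i) For small $t>0$, the positive root of \eqref{eq:fourth} satisfies $\mu\asymp t^{\alpha-1}$, since $\alpha\geq2$.
	Hence $\rho\asymp t^{2\alpha-1}\asymp\mu^{(2\alpha-1)/(\alpha-1)}=\mu^{\gamma(\vartheta)}$.
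	Taking $t_k=\beta^k$ with $\beta>0$ small enough gives a schedule and a run that converges to the origin.

	It remains to verify the \L ojasiewicz inequality.
	On the orthant $c\geq0$ and $\nabla c\geq0$.
	So $S(x)=c(x)G(x)$, where $G(x)$ is the norm of the vector of those partial derivatives $\partial_ic(x)$ with $x_i>0$.
	If $x_1(x_2+x_3)>0$, both factors are among these derivatives, whence $x_1(x_2+x_3)\leq G^2$.
	Likewise $x_4^\alpha\leq G^{\alpha/(\alpha-1)}$.
	Near the origin $G\leq1$, so $c\leq2G^{\alpha/(\alpha-1)}$.
	This gives $S\geq\frac12c^{2-1/\alpha}=\frac12(2\Phi)^\vartheta$.

	(ii) For each $k\geq1$ there is a compact interval $I_k\subset(0,1/k]$ on which $h'$ takes both signs.
	For all small $\mu$, the intermediate value theorem gives a solution $t\in I_k$ of \eqref{eq:fourth}.
	The associated $\rho$ tends to zero with $\mu$, and $\rho\geq\frac\mu6\min_{I_k}h\geq\zeta(\mu)$ once $\mu$ is small.
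	Choosing $\mu_1,\mu_2,\ldots$ successively small enough yields the required run.
\end{proof}

By (ii), the linear coupling in Theorem~\ref{thm:main}(i)(a) cannot be relaxed to $\zeta(\nu_k)=O(\rho_k)$ for any $\zeta(\nu)=o(\nu)$.
By (i), and by the run following Proposition~\ref{prop:cubic} when $\vartheta\leq3/4$, the exponent \eqref{eq:gamma} is optimal for every $\vartheta$.
Finally, $c$ is a polynomial for even integers $\alpha$, and $\gamma(\vartheta)\to2$ as $\alpha\to\infty$.
So the exponent $2$ in case (b) is optimal already for polynomial constraints.

Our last result shows that the conclusion of Theorem~\ref{thm:main}(i)(a) cannot be improved either.

\begin{prop}\label{prop:converse}
	Every BCL stationary point $x^\ast$ of \eqref{eq:P} is the limit of a run with the logarithmic barrier, $\eta^k=0$, $\mu_k\to0$ and $\omega(\mu_k)\leq\rho_k$.
\end{prop}
\begin{proof}
	For $w\geq0$, $s\in N(w)$ and $\mu>0$, let $x_i(\mu):=w_i$ if $w_i>0$ and $x_i(\mu):=\mu/(\sqrt\mu-s_i)$ otherwise.
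	Then $x(\mu)>0$, and $x(\mu)\to w$ and $\mu\nabla b(x(\mu))\to s$ as $\mu\to0$.
	Suppose that $\rho_k$, $\hat y^k$ and $(w,s)=(w^k,s^k)$ satisfy
	\begin{equation}\label{eq:strict}
		\norm{\nabla f(w^k)+\nabla\Psi_k(w^k)+s^k}<\epsilon_k.
	\end{equation}
	For all small $\mu_k$, the pair $x^k:=x(\mu_k)$, $y^k:=\hat y^k+c(x^k)/\rho_k$ then satisfies \eqref{eq:inner}, with $\eta^k=0$, $\norm{x^k-w^k}\leq1/k$ and $\omega(\mu_k)\leq\rho_k$.
	Such a choice is admissible, since $\mu_1=\mu_0$ is an input and every later $\mu_k$ is picked in $(0,\kappa_\mu\mu_{k-1}]$ after $\rho_k$.
	It remains to arrange \eqref{eq:strict} for $k\geq1$, with $w^k\to x^\ast$.

	If $x^\ast$ is KKT stationary with multipliers $(y^\ast,z^\ast)$, take $Y=\{y^\ast\}$ and $(w^k,s^k)=(x^\ast,z^\ast)$.
	Then \eqref{eq:strict} holds for whatever $\rho_k$ the algorithm produces.
	Otherwise, take the sequences of Definition~\ref{defn:bcl}.
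	By \eqref{eq:bclkkt} we have $\norm{c(w^k)}/r_k\to\infty$, so $r_k\to0$ and eventually $c(w^k)\neq0$.
	After passing to a subsequence and relabeling, $c(w^k)\neq0$, $r_{k+1}\leq\kappa_\rho r_k$, and \eqref{eq:strict} holds with $\rho_k:=r_k$ and $\hat y^k:=\hat v^k$.
	Let $Y$ be the set of all $\hat v^k$, and take $\mu_k$ so small that also $c(x^k)\neq0$.
\end{proof}

\section{Conclusion}\label{sec:concl}
With the logarithmic barrier and a Lipschitz Jacobian, linear, quadratic and cubic couplings of the parameters give the regularized IP method the stationarity guarantees of its barrier-free counterpart.
They apply to arbitrary constraints, analytic constraints and constraints with an error bound, respectively, and none of the three exponents can be increased.
Corollary~\ref{cor:param} shows how to meet all of them through the input parameters of the algorithm.

As in \cite{demarchi}, feasibility of the limit point is a hypothesis.
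We do not know whether the conditions are sharp for non-Lipschitz Jacobians.
Without an error bound, we have proved sharpness only for the weight of the logarithmic barrier, and not for the inner tolerance or for other barriers.

\end{document}
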